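\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\KL}{KL}

\title{Distance-2 Coloring with Broadcasts:\\ Nearly Logarithmic Time Suffices, $\poly(\log\log n)$ Does Not}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study randomized distance-2 coloring when each node can only broadcast one $O(\log n)$-bit message per round. Ordinary $(\Delta+1)$-coloring takes $\poly(\log\log n)$ rounds under this restriction, and so does distance-2 coloring with $\Delta^2+1$ colors in CONGEST. We show that these two results cannot be combined: distance-2 coloring with broadcasts requires $\Omega((\log n/\log\log n)^{1/3})$ rounds, even on trees and with $\Delta^2\poly(\log n)$ colors. For trees and $\Delta^2\log^5 n$ colors, this is tight. We then give a broadcast algorithm that uses $\Delta^2+1$ colors on any graph and runs in $O(\log n+\log\Delta\cdot\log\log n)$ rounds. Finally, for $C\log n\le\Delta\le n/3$, we show that distance-3 coloring with broadcasts and distance-4 coloring in CONGEST need $\Omega(\Delta/\log n)$ rounds, even with $n/10$ colors.
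\end{abstract}

\tableofcontents

\section{Introduction}

A node running a distributed coloring algorithm can usually talk to each of its competitors directly and separately. Either ability can be removed at little cost. This paper is about removing both.

In the \emph{d2-coloring} problem on an $n$-node graph $G$ with degrees at most $\Delta$, any two nodes within distance 2 must receive different colors. A sequential greedy algorithm does this with $\Delta^2+1$ colors. Competing nodes need not be adjacent, so they depend on a common neighbor, which we call a \emph{relay}, to find their conflicts.

In the CONGEST model, $G$ is also the network. Nodes have unique $O(\log n)$-bit IDs, know $n$ and $\Delta$, and have unrestricted local computation. In each synchronous round, a node may send an $O(\log n)$-bit message to each neighbor. In the \emph{broadcast} CONGEST model, or BCONGEST, all the messages that a node sends in a round must be equal.

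Our main result is that d2-coloring with $\Delta^2+1$ colors has randomized complexity $(\log n)^{\Theta(1)}$ in BCONGEST. We prove a lower bound of roughly $\log^{1/3}n$ rounds, exponentially above the complexity in CONGEST, and an upper bound of roughly $\log n$ rounds.

The problem comes from Halld\'orsson, Kuhn, Maus and Nolin \cite{HKMN20}, who gave an $O(\log n)$-round CONGEST algorithm. Their main motivation is wireless scheduling, and they point out that a wireless network may not offer separate messages for separate neighbors. They therefore ask how far communication can be restricted before logarithmic or sublogarithmic coloring becomes impossible. We take up the case that their application suggests:
\begin{quote}
\emph{How fast can a network be d2-colored if its nodes can only broadcast?}
\end{quote}

The difficulty lies with the relays. A relay hears $\Delta$ neighbors but can name only $O(\log n/\log\Delta)$ of them per round. In general, it cannot even tell its neighbors which of their color trials failed. With $2\Delta^2$ colors, uniformly random trials cause few conflicts per relay and finish in polylogarithmic time. With $\Delta^2+1$ colors, a node may have to locate a single free color without learning the colors around it. We know of no earlier BCONGEST algorithm for this palette whose running time is subpolynomial in $\Delta$.

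\subparagraph*{Coloring under communication constraints}
In CONGEST, the time for d2-coloring with $\Delta^2+1$ colors went from $O(\log\Delta\cdot\log n)$ \cite{HKM20} to $O(\log n)$ \cite{HKMN20}, then to $\poly(\log\log n)$ \cite{FHN23}, and to $O(\log^4\log n)$ \cite{FHN24}. A direct simulation of these algorithms with broadcasts loses a factor of $\Delta$. In BCONGEST, ordinary $(\Delta+1)$-coloring takes $O(\log^3\log n)$ rounds \cite{FGHKN23}. In radio networks, Chang et al.\ \cite{CDHHLP18} compute a d2-coloring in $O(\Delta\log\Delta\log n)$ time slots, using messages that hold the colors of a whole neighborhood.

For fixed $k\ge3$, distance-$k$ coloring with $\Delta^k+1$ colors takes $O(\Delta^{\lfloor(k-1)/2\rfloor}\log^4\log n)$ rounds of CONGEST \cite{FHN24}; see \cite{BG23} for deterministic algorithms. Verifying a given coloring needs $\widetilde\Omega(\Delta^{\lfloor(k-1)/2\rfloor})$ rounds \cite{FHN20}. As noted in \cite{FHN24}, this does not give a lower bound for computing one.

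\subsection{Contributions}

Our first result separates BCONGEST from CONGEST.

\begin{theorem}\label{thm:lower}
Let $c>0$ be a constant. Any randomized BCONGEST algorithm that d2-colors all trees with $\Delta^2\log^c n$ colors, with probability at least $1/2$, needs $\Omega((\log n/\log\log n)^{1/3})$ rounds. For $c\ge5$, trees can be d2-colored with this many colors in $O((\log n/\log\log n)^{1/3})$ rounds, with high probability.
\end{theorem}

The hard trees have $\log\Delta=\Theta((\log n)^{2/3}(\log\log n)^{1/3})$. The proof is in Sec.~\ref{sec:lower}, along with a version for general degree and bandwidth. Our second result recovers the running time of \cite{HKMN20} with broadcasts alone, up to a factor of $\log\log n$.

\begin{theorem}\label{thm:upper}
There is a randomized BCONGEST algorithm that d2-colors any graph with $\Delta^2+1$ colors in $O(\log n+\log\Delta\cdot\log\log n)$ rounds, with high probability.
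\end{theorem}

The algorithm appears in Sec.~\ref{sec:upper}. Davies \cite{Davies23} simulates a BCONGEST round in $O(\Delta\log n)$ rounds of the noisy beeping model. Hence a beeping network can compute a collision-free schedule of $\Delta^2+1$ slots in $O(\Delta\log^2n\log\log n)$ rounds. For large $\Delta$, this is less than the length of the schedule.

Our third result shows that distance 2 is the limit for polylogarithmic time with broadcasts, even when the palette is huge. It is proved in Sec.~\ref{sec:far}.

\begin{theorem}\label{thm:far}
Let $C\log n\le\Delta\le n/3$, for a sufficiently large constant $C$. With success probability $2/3$ and at most $n/10$ colors, distance-3 coloring in BCONGEST and distance-4 coloring in CONGEST both require $\Omega(\Delta/\log n)$ rounds.
\end{theorem}

In particular, the distance-4 algorithm of \cite{FHN24} is optimal up to polylogarithmic factors for every palette size between $\Delta^4+1$ and $n/10$. We leave open the gap between Theorems~\ref{thm:lower} and~\ref{thm:upper} on general graphs.

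\subparagraph*{Notation}
Logarithms are binary and $n$ is sufficiently large. We write $N(v)$ for the neighbors of $v$, $N[v]=N(v)\cup\{v\}$, and $B(v)$ for the nodes within distance 2 of $v$. The nodes of $B(v)\setminus\{v\}$ are the \emph{d2-neighbors} of $v$. With high probability (w.h.p.) means with probability $1-n^{-c}$ for any desired constant $c$. In our algorithms, a node may \emph{publish} its whole random string at a cost of $O(\log n)$ bits; this is justified by Lemma~\ref{L:seed}.

\section{A Lower Bound on Trees}\label{sec:lower}

We prove the following tradeoff. It says that a local algorithm with $O(\Delta^2)$ colors must broadcast $\Omega(\log^2\Delta/\log\log\Delta)$ bits per node.

\begin{theorem}\label{thm:tradeoff}
Let $\Delta$ be sufficiently large, let $Q=\lambda\Delta^2$ with $\lambda\ge1$, and let
\[ j=\left\lfloor\frac{\log\Delta}{10\log(16\lambda\log^2\Delta)}\right\rfloor . \]
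Consider an algorithm with $T$ rounds of $b$-bit broadcasts, $b\ge1$, where
\[ T\le\tfrac13\log_\Delta n-4\qquad\text{and}\qquad bT\le\tfrac14(j-1)\log\Delta . \]
On some $n$-node tree of maximum degree $\Delta$ with IDs $1,\dots,n$, it finds a d2-coloring with $Q$ colors with probability less than $1/2$. This holds even with shared randomness.
\end{theorem}

The hypotheses imply $1\le j\le\log\Delta$, $\lambda\le\Delta$, and $T\le bT\le\log^2\Delta$.

\subsection{Overview}

If the neighbors of a relay chose their colors independently, a typical relay would see $O(1)$ conflicts. However, a $\Delta^{-1/10}$ fraction of the relays would see $j$ conflicts. Such a relay can repair them in two ways. It can point to the nodes involved, which takes about $j\log\Delta$ bits. Or it can send a short message that makes many of its neighbors change. The second way can be used only rarely, because each node has $\Delta$ relays and cannot be steered by many of them. We show that every algorithm faces this choice.

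We analyze the algorithm on the regular tree, as Danieli and Waizer \cite{DW26} do for triangle detection. They also factor an execution over the branches of the tree and divide an entropy budget among the edges of a node; related entropy inequalities appear in \cite{BS18}. Here the relay does see its conflicts, so indistinguishability is not enough. The new parts are a coupling that covers all messages the relay could have sent, and the use of a rare event against it.

\subsection{Executions on the Regular Tree}

Fix the shared randomness. Run the algorithm, with parameter $n$, on the infinite $\Delta$-regular tree. Each node independently gets a uniform ID from $[n]$, a private random string, and a uniform numbering of its ports; we call these its \emph{data}. On views that cannot occur in a legal network, the algorithm sends a fixed message and outputs a fixed color.

Let $\mu(c)$ be the probability that a node outputs $c$. We let a node with output $c$ choose uniformly among $\lceil Q\mu(c)\rceil$ copies of $c$. This creates no conflicts. From now on, there are thus at most $2Q$ colors, each of probability at most $1/Q$.

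The \emph{record} of a node is the sequence $x=(x^1,\dots,x^{T+1})$ of its $T$ messages followed by its color. Let $\pi$ be the law of a record. Its entropy is $H(\pi)\le bT+\log(2Q)=O(\log^2\Delta)$.

Let $\mathcal M=(\{0,1\}^b)^T$. Cut an edge $\{a,v\}$ and feed $v$ a fixed sequence $m\in\mathcal M$ in place of the messages of $a$. Let $P_m$ be the resulting law of the record of $v$. By symmetry, it does not depend on the edge. Since $x^t$ is chosen before $m^t$ is heard, we can write
\[ P_m(x)=\prod_{t=1}^{T+1}p_t(x^t\mid x^{<t},m^{<t}),\qquad \pi(x)=\prod_{t=1}^{T+1}q_t(x^t\mid x^{<t}), \]
where $p_t$ and $q_t$ are conditional distributions, defined arbitrarily on histories of probability zero. For a record $y$, let $P_y$ denote $P_m$ with $m$ the messages in $y$.

Two adjacent nodes have records $x$ and $y$ exactly when each side of their edge produces its record on being fed the other. This follows by induction on the rounds. The two sides have independent data, so adjacent records $X,Y$ satisfy
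\begin{equation}\label{eq:edge}
\Pr[X=x,\ Y=y]=P_y(x)\,P_x(y).
\end{equation}
Likewise, $\Pr[X^{\le t}=x^{\le t},Y^{<t}=y^{<t}]$ equals $\prod_{s\le t}p_s(x^s\mid x^{<s},y^{<s})$ times a factor that does not depend on $x^t$. Thus $p_t$ is also the conditional law of $X^t$ given $(X^{<t},Y^{<t})$.

Cutting all the edges of a node gives, for its record $X$ and its neighbors' records $Y_1,\dots,Y_\Delta$,
\begin{equation}\label{eq:star}
\Pr[X=x,\ Y_1=y_1,\dots,Y_\Delta=y_\Delta]=\alpha(x\mid y_1,\dots,y_\Delta)\prod_{i=1}^{\Delta}P_x(y_i).
\end{equation}
Here $\alpha\le1$ is the probability, over the node's own data, that it produces $x$ on being fed $y_1,\dots,y_\Delta$.

\subsection{The Failure Probability}

The next lemma is the core of the argument, and we prove it in Sec.~\ref{sec:coupling}. In it, $X_i(m)$ is what neighbor $i$ does if the relay broadcasts $m$, and $Z_i$ is a default behavior that ignores the relay.

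\begin{lemma}\label{L:coupling}
There are jointly distributed records $Z_i$ and $X_i(m)$, for $i\in[\Delta]$ and $m\in\mathcal M$, and a random $M\in\mathcal M$, such that:
\begin{enumerate}
\item The tuples $(Z_i,(X_i(m))_{m\in\mathcal M})$ are independent and identically distributed, and $Z_i$ has law $\pi$.
\item $(X_1(M),\dots,X_\Delta(M))$ is distributed as the records of the neighbors of a node.
\item $\Pr[X_i(M)\ne Z_i]\le\eta$ for every $i$, where $\eta=O(\Delta^{-1/2}\log^2\Delta)$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{L:local}
With probability at least $\frac12\Delta^{-1/10}$, two neighbors of a given node output the same color.
\end{lemma}

\begin{proof}
Call $\{i,i'\}$ a \emph{collision} if $Z_i$ and $Z_{i'}$ have the same color. Say that $m$ \emph{moves} $i$ if $X_i(m)\ne Z_i$. Let $\theta=\Delta^{-1/4}$. A fixed $m\in\mathcal M$ is \emph{loud} if it moves a given $i$ with probability more than $\theta$, and \emph{quiet} otherwise. We bound the probabilities of three events.

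\textbf{1.} \emph{There are $j$ disjoint collisions with probability at least $\Delta^{-1/10}$.}
Take $j$ disjoint blocks of $s=\lfloor\Delta/j\rfloor$ indices, and let $W$ count the collisions inside one block. A pair collides with a probability between $1/(2Q)$ and $1/Q$. Separating equal, overlapping and disjoint pairs gives
\[ \E[W^2]\le\E[W]\left(1+\frac{2s}{Q}+\frac{s^2}{2Q}\right)\le2\E[W]. \]
Hence $\Pr[W>0]\ge\E[W]^2/\E[W^2]\ge s(s-1)/(8Q)\ge1/(16\lambda j^2)$. The blocks are independent, so all of them contain a collision with probability at least $(16\lambda\log^2\Delta)^{-j}\ge\Delta^{-1/10}$.

\textbf{2.} \emph{$M$ is loud with probability at most $\Delta^{-1/5}$.}
By Markov's inequality, $M$ moves at least $\theta\Delta/2$ indices with probability at most $2\eta/\theta$. By the Chernoff bound, a fixed loud $m$ moves fewer with probability at most $e^{-\theta\Delta/8}$. So $M$ is loud with probability at most $2\eta/\theta+2^{bT}e^{-\theta\Delta/8}\le\Delta^{-1/5}$.

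\textbf{3.} \emph{With probability at most $\Delta^{-1/4}$, some quiet $m$ moves a member of each of $j$ disjoint collisions.}
Fix a quiet $m$ and an ordered pair $(i,i')$. By independence, the probability that $m$ moves $i$ and that $\{i,i'\}$ collides is at most $\theta/Q$. Disjoint pairs are independent. A union bound over $m$ and over $j$ disjoint ordered pairs gives
\[ 2^{bT}\left(\Delta^2\theta/Q\right)^j\le\Delta^{(j-1)/4}\,\Delta^{-j/4}=\Delta^{-1/4}. \]

Suppose that the first event occurs and the other two do not. Then there is a collision of which $M$ moves neither member, so two of the records $X_i(M)$ have the same color. This has probability at least $\Delta^{-1/10}-\Delta^{-1/5}-\Delta^{-1/4}\ge\frac12\Delta^{-1/10}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tradeoff}]
Take $\Delta$ disjoint copies of a ball of radius $T+2$ in the regular tree. Together they have at most $\Delta^{T+4}\le n^{1/3}$ nodes. Arrange the remaining nodes in a path, and attach one leaf of each ball to its own node of the path. Assign the IDs by a uniform permutation and number the ports uniformly.

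The data in the balls are within total variation distance $n^{-1/3}$ of independent data. The colors of the neighbors of a center depend only on the data within distance $T+1$ of it. By Lemma~\ref{L:local}, the success probability is at most $(1-\frac12\Delta^{-1/10})^\Delta+n^{-1/3}<1/2$. This holds for every value of the shared randomness. Averaging gives an assignment of IDs and ports on which the algorithm succeeds with probability less than $1/2$.
\end{proof}

For the lower bound in Theorem~\ref{thm:lower}, let $\log\Delta=\lceil(\log n)^{2/3}(\log\log n)^{1/3}\rceil$, $b=O(\log n)$ and $\lambda\le\log^cn$. Then $j=\Theta(\log\Delta/\log\log n)$. Both hypotheses of Theorem~\ref{thm:tradeoff} hold when $T$ is at most a small constant times $(\log n/\log\log n)^{1/3}$.

\subsubsection{Proof of Lemma~\ref{L:coupling}}\label{sec:coupling}

We first show that one neighbor has little influence on a node. Let $X,Y_1,\dots,Y_\Delta$ be as in \eqref{eq:star}. Since $\alpha\le1$,
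\[ \E\Big[\KL\big(\mathrm{law}(Y_1,\dots,Y_\Delta\mid X)\,\big\|\,P_X^{\otimes\Delta}\big)\Big]=\E\left[\log\frac{\alpha(X\mid Y_1,\dots,Y_\Delta)}{\pi(X)}\right]\le H(\pi). \]
The divergence from a product distribution is at least the sum of the divergences of the marginals. By \eqref{eq:edge}, each of the $\Delta$ marginals contributes $\E[\log(P_Y(X)/\pi(X))]$. Expanding $P_Y$ and $\pi$ over the rounds, we get
\begin{equation}\label{eq:influence}
\sum_{t=1}^{T+1}\E\Big[\KL\big(p_t(\cdot\mid X^{<t},Y^{<t})\,\big\|\,q_t(\cdot\mid X^{<t})\big)\Big]\le\frac{H(\pi)}{\Delta}.
\end{equation}

We now use correlated sampling \cite{KT02,Holenstein07}. On a finite set, there is a rule that turns a distribution $p$ and a random seed into a sample from $p$, with the following property. For any $p$ and $q$, the two samples obtained from the same seed differ with probability at most twice the total variation distance of $p$ and $q$.

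Take an independent seed for each $i\in[\Delta]$ and $t\in[T+1]$. With seed $(i,t)$, draw $Z_i^t$ from $q_t(\cdot\mid Z_i^{<t})$, and for every $m$ draw $X_i^t(m)$ from $p_t(\cdot\mid X_i^{<t}(m),m^{<t})$. This gives Property~1. Moreover, $X_i(m)$ has law $P_m$, and $X_i^t(m)$ depends on $m$ only through $m^{<t}$.

We can therefore define $M$ round by round. A node with fresh data runs the algorithm, broadcasting $M^t$ and hearing $X_1^t(M),\dots,X_\Delta^t(M)$ in round $t$. The outcome $(m,x_1,\dots,x_\Delta)$ occurs exactly when $X_i(m)=x_i$ for all $i$ and the node answers these records with $m$. Its probability is given by \eqref{eq:star}, summed over the color of the node. So $M$ and the records $X_i(M)$ are distributed as the messages of a node and the records of its neighbors. This gives Property~2.

Seed $(i,t)$ is independent of everything generated before round $t$. By Pinsker's and Jensen's inequalities, $X_i(M)$ and $Z_i$ first differ in position $t$ with probability at most $\sqrt{2d_t}$, where $d_t$ is the $t$-th term of \eqref{eq:influence}. By Cauchy--Schwarz, these probabilities sum to at most $\sqrt{2(T+1)H(\pi)/\Delta}=O(\Delta^{-1/2}\log^2\Delta)$. \qed

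\subsection{A Matching Algorithm}

The following completes the proof of Theorem~\ref{thm:lower}.

\begin{proposition}
Trees can be d2-colored with $O(\Delta^2\log^4n)$ colors in $O((\log n/\log\log n)^{1/3})$ rounds of BCONGEST, w.h.p.
\end{proposition}

\begin{proof}
Let $\log\kappa=\lceil(\log n)^{2/3}(\log\log n)^{1/3}\rceil$. If $\Delta\le\kappa^2$, every node \emph{listens} to all its neighbors. Otherwise, we repeatedly remove all nodes with at most $\kappa$ remaining neighbors, as in \cite{BE10}. A forest keeps at most a $2/\kappa$ fraction of its nodes each time, so this takes $O(\log_\kappa n)$ rounds. A node then listens to the neighbors that were not removed before it, and \emph{ignores} the others. In both cases, a node listens to at most $\kappa^2$ neighbors and is ignored by at most $\sqrt\Delta$.

Split the colors into $k=\Theta(\log n)$ parts of size $g=\lceil\Delta^2\log^3n\rceil$. By publishing its random string, each node picks a uniform color from each part and a random hash function on colors. A color \emph{clashes} at $a$ if two nodes of $N[a]$ picked it. Let $J_a$ be the number of such colors, and let $f=c'(\log n+\log^2\kappa/\log\log n)$ for a large constant $c'$. Node $a$ broadcasts an $\lfloor f/J_a\rfloor$-bit hash of each color that clashes at $a$. It also broadcasts in full each color picked by two neighbors that ignore it.

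A node $v$ discards a pick if it clashes at $v$, if a neighbor broadcasts it in full, or if it matches a hash from a neighbor that $v$ listens to. Then $v$ outputs any remaining pick. Of two d2-neighbors with the same pick, at least one discards it.

The probability that $a$ broadcasts $h$ or more colors in full is at most $(k\Delta/g)^h\le\Delta^{-h}$. Such broadcasts occur only when $\Delta>\kappa^2$, so they take $O(\log n)$ bits, w.h.p. The running time is thus $O(\log_\kappa n+f/\log n)$, as claimed.

It remains to show that $v$ keeps a pick. Given the picks of $v$, the variables $J_a$ for $a\in N(v)$ are independent, because $G$ is a tree. They satisfy $\Pr[J_a\ge h]\le(k\Delta^2/g)^h\le(\log n)^{-h}$. So, w.h.p., all of them are $O(\log n/\log\log n)$, and $v$ listens to only $O(\log n)$ nodes with $J_a>2\log\kappa/\log\log n$. Also, w.h.p., at least $k/2$ picks of $v$ are not shared with any d2-neighbor. Given the broadcast hashes, each of these picks is discarded independently. The probability is at most $\sum_aJ_a2^{-\lfloor f/J_a\rfloor}$, summed over the nodes with $J_a>0$ that $v$ listens to. For large $c'$, this is at most $\kappa^2\cdot\kappa^{-3}+O(\log n)\cdot\log^{-2}n\le1/2$. Hence some pick survives, w.h.p.
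\end{proof}

\section{Nearly Logarithmic Time Randomized Algorithm}\label{sec:upper}

We now color general graphs with $\Delta^2+1$ colors.

\subparagraph*{Notation}
Let $\Delta\ge2$ and $D=\Delta^2$. The colors are $1,\dots,D+1$. A node is \emph{live} until it holds a color. Its \emph{palette} $\psi_v$ consists of the colors that no d2-neighbor holds. Its \emph{slack} is $|\psi_v|$ minus its number of live d2-neighbors. Slack is at least 1 and never decreases. When $v$ tries a color, another node \emph{beats} $v$ if it holds that color, or if it tries that color too and has a smaller ID. Relay $a$ \emph{vetoes} a neighbor $v$ if a node of $N[a]$ beats $v$.

A \emph{word} has $\Theta(\log\Delta)$ bits, so $O(\log n)$ words can be broadcast in $O(\log\Delta)$ rounds. At the start, each node $a$ publishes its random string. It also broadcasts a function from a universal family that maps the IDs in $N[a]$ injectively to $[(\Delta+1)^2]$. After that, it can name a neighbor with one word.

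\subsection{Overview}

In \cite{HKMN20}, colored nodes search for free colors on behalf of live ones, which keeps nearly every edge busy. We instead let a live node find a free color from parities reported by its relays. The method is a form of $\ell_0$-sampling (see \cite{JST11}; a palette sampler for CONGEST also appears in \cite{FHN24}).

A node $v$ that knows a lower bound $s_v$ on its slack needs to ask only about a random $1/s_v$ fraction of the colors. A relay that sees none of those colors has nothing to say to $v$. The chance that a relay must answer $v$ is therefore at most the \emph{weight}
\[ w_v=\min(1,\Delta/s_v). \]
So we need the live neighbors of each relay to have small total weight. We achieve this with one \emph{synchronized color trial}, a tool from \cite{HKNT22} that we use in the form of \cite{FGHKN23}. It leaves each node live with probability at most proportional to its slack, and the slack then cancels against the weight. To run it at distance 2 with broadcasts, we show that a dense part of $G^2$ has enough relays of its own to number its nodes and route messages between them.

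\subsection{Algorithm Description}

Let $c_1$ and $c_2$ be sufficiently large constants. Initially, $s_v=1$ for all $v$.

\begin{quote}
\textbf{Algorithm} \textsc{Broadcast-d2-Color}

If $\Delta\ge c_1\log n$ then\\
\hspace*{2em}\textbf{1.} Compute almost-cliques and number the nodes of each.\\
\hspace*{2em}\textbf{2.} Each node tries a uniform color, and keeps it if no d2-neighbor tries it.\\
\hspace*{2em}\textbf{3.} Run a synchronized trial in each almost-clique, and update $s_v$.\\
\textbf{4.} Repeat \textsc{Parity-Phase} $c_2\log n$ times.
\end{quote}

Steps 1--3 are detailed in Secs.~\ref{sec:acd} and~\ref{sec:sct}. The last step works as follows.

\medskip
\noindent\textbf{Algorithm} \textsc{Parity-Phase}
\begin{enumerate}
\item Each live node becomes \emph{active} with probability $1/100$. An active node $v$ gives each color an independent level between $0$ and $\lceil\log(4D+4)\rceil$, which is at least $i$ with probability $2^{-i}$. Let $R_v^i$ be the set of colors of level at least $i$, and let $R_v=R_v^{\lceil\log s_v\rceil}$. The neighbors of $v$ know these sets from its published string.
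\item For each level $i\ge\log s_v$, each relay $a\in N(v)$ reports the parity of the number of nodes in $N[a]$ that hold a color of $R_v^i$. Node $v$ adds $|R_v^i|$ to the sum of the reports. It announces the largest $i$ with an odd total, and skips the phase if there is none.
\item For this $i$, each relay reports the bitwise XOR of the colors of the nodes that it counted. Node $v$ takes the XOR of the reports and of all colors in $R_v^i$. If the result is a color in $R_v$, then $v$ tries it.
\item Node $v$ keeps the color unless it is vetoed.
\end{enumerate}
A relay omits its reports to $v$ if no node of $N[a]$ holds a color of $R_v$. Missing reports count as zero.

\paragraph{Complexity}
Steps 1--3 take $O(\log n)$ rounds. In a phase, a relay spends $O(1)$ words on each neighbor that it \emph{addresses} with a report or a veto. We give each part of the algorithm a fixed number of rounds. We analyze the process as if all messages fit, and show that w.h.p.\ they do.

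\subsection{Almost-Cliques}\label{sec:acd}

In this subsection, $\Delta\ge c_1\log n$.

\begin{definition}[\cite{HKMN20}]
The \emph{sparsity} $\zeta_v$ is the number for which the d2-neighbors of $v$ span $\binom D2-D\zeta_v$ edges of $G^2$.
\end{definition}

\begin{proposition}[{\cite[Lemma 3.1]{EPS15}; see \cite[Prop.~2.2]{HKMN20}}]\label{P:slack}
After Step 2, node $v$ has slack $\Omega(\zeta_v)$ with probability $1-e^{-\Omega(\zeta_v)}$.
\end{proposition}

We use a variant of the almost-clique decomposition of \cite{HSS16,ACK19}. Bounds like those in Property~2 appear in \cite{HKMN20,HKMT21}. The broadcast implementation is in Appendix~\ref{app:acd}.

\begin{lemma}\label{L:acd}
There is a constant $\delta>0$ such that in $O(\log n)$ rounds, w.h.p., we can compute disjoint node sets, called \emph{almost-cliques}, each with a leader known to its members, with these properties:
\begin{enumerate}
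\item Each almost-clique $K$ has $|K|\le1.01D$, and $|B(v)\cap K|\ge0.98D$ for all $v\in K$.
\item Each $v$ with $\zeta_v\le\delta D$ is in an almost-clique $K$ with $|B(v)\cap K|\ge D+1-O(\zeta_v)$ and $|K|\le D+1+O(\zeta_v)$.
\end{enumerate}
\end{lemma}

Relay $a$ \emph{serves} $K$ if $|N[a]\cap K|>(\Delta+1)/2$. A relay serves at most one almost-clique, and it announces that almost-clique together with $|N[a]\cap K|$. Two nodes of $K$ are \emph{linked} if both lie in $N[a]$ for a relay $a$ that serves $K$. For $v\in K$, let
\[ y_v=\sum_{a\in N(v)\text{ serving }K}\big(|N[a]\cap K|-1\big),\qquad x_v=D-y_v+\max(0,|K|-D-1). \]
For nodes outside the almost-cliques, let $x_v=D$.

\begin{lemma}\label{L:x}
Every node has $x_v=O(\zeta_v)$. Every $v\in K$ has $|B(v)\setminus K|\le D-y_v$ and is linked to at least $0.95D$ nodes.
\end{lemma}

\begin{proof}
For $v\in K$ and $a\in N(v)$, let $t_a=|N[a]\cap K|-1$. At most $\Delta-t_a$ nodes of $N[a]$ are outside $K$, so $|B(v)\setminus K|\le D-y_v$.

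Let $z=D+1-|B(v)\cap K|$. Then $\sum_at_a\ge D-z$, and so $\sum_a(\Delta-t_a)\le z$. A relay that does not serve $K$ has $t_a\le\Delta-t_a$, so these relays contribute at most $z$ to $\sum_at_a$. Hence both $y_v$ and the number of nodes linked to $v$ are at least $D-2z\ge0.95D$.

If $\zeta_v\le\delta D$, then Lemma~\ref{L:acd}(2) now gives $x_v=O(\zeta_v)$. Otherwise, $x_v\le2D=O(\zeta_v)$.
\end{proof}

The next two lemmas apply to all almost-cliques in parallel, since a node belongs to at most one and serves at most one.

\begin{lemma}[Numbering]\label{L:number}
In $O(\log\Delta)$ rounds, w.h.p., an almost-clique can distribute $O(\log n)$ bits from its leader, and compute the prefix sums and the total of one-word integers held by its nodes.
\end{lemma}

\begin{proof}
Form a bipartite graph between $K$ and the relays serving $K$, joining $v$ to $a$ if $v\in N[a]$. Its degrees are at most $\Delta+1$, relays have degree more than $\Delta/2$, and so it has $O(D)$ vertices.

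Consider a cut, and a side of it that has $u\le|K|/2$ nodes of $K$ and $r$ relays. Each of these $u$ nodes is linked to at least $0.44D$ nodes on the other side. Each such link is a two-edge path that crosses the cut, and an edge lies on at most $\Delta$ of these paths. So the cut has at least $0.44\Delta u$ edges. It also has at least $r\Delta/2-u(\Delta+1)$ edges. Hence it has $\Omega(\Delta(u+r))$ edges.

Each node of $K$ samples each of its edges with probability $c\log n/\Delta$, for a large constant $c\le c_1$, and announces the result in $O(\log n)$ words. At most $(2n)^s$ cuts have a smaller side of size $s$. By Chernoff and union bounds, each of them keeps $\Omega(s\log n)$ edges, while all degrees become $O(\log n)$. The sampled graph thus has constant vertex expansion and diameter $O(\log\Delta)$.

Build a BFS tree of it from the leader and compute subtree sums from the leaves up. Then all vertices simultaneously tell their $O(\log n)$ children their relative offsets, using $O(\log n)$ words. Finally, absolute offsets are passed down, one level per round.
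\end{proof}

In Step 1, we use this to number the nodes of $K$ from $1$ to $|K|$. Each node announces its number and computes $x_v$.

\begin{lemma}[Routing]\label{L:route}
Suppose that each node of $K$ has $O(1)$ messages of $O(1)$ words, addressed by number to nodes of $K$. Suppose also that, for each relay $a$ serving $K$, only $O(\Delta)$ messages are addressed to $N[a]$. Then all messages can be delivered in $O(\log\Delta)$ rounds, w.h.p.
\end{lemma}

\begin{proof}
The source broadcasts $\Theta(\log n)$ copies of each message, each with an independent uniform intermediate node of $K$. A relay $a$ serving $K$ repeats the copies whose source and intermediate are both in $N[a]$. The intermediate broadcasts each copy that it receives, once. Relay $a$ then repeats the copies whose intermediate and destination are both in $N[a]$.

A copy arrives if its intermediate is linked to both ends. By Lemma~\ref{L:x}, this has probability more than $1/2$, so some copy arrives w.h.p. In each of its two turns, a relay is concerned with $O(\Delta\log n)$ copies, and each has its intermediate in $N[a]$ independently with probability $O(1/\Delta)$. A node is the intermediate of each of $O(D\log n)$ copies with probability $1/|K|$. So everyone sends $O(\log n)$ words, w.h.p.
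\end{proof}

\subsection{Correctness}

The effect of Steps 1--3 is summarized in the next lemma, which we prove in Sec.~\ref{sec:sct}.

\begin{lemma}\label{L:weight}
Steps 1--3 take $O(\log n)$ rounds. Before Step 4, w.h.p., every live node $v$ has slack at least $s_v$, and the live nodes of every set $N[a]$ have total weight $O(\log n)$.
\end{lemma}

We condition on this outcome and analyze \textsc{Parity-Phase}.

\begin{lemma}\label{L:sample}
An active node $v$ tries each color of $\psi_v$ with probability at least $1/(16|\psi_v|)$.
\end{lemma}

\begin{proof}
Let $m(c)$ count the pairs $(a,u)$ with $a\in N(v)$, $u\in N[a]$, and $u$ holding $c$. Since $v$ is live, $\sum_cm(c)\le D$. Let $E$ be the set of colors for which $m(c)$ is even. It contains $\psi_v=\{c:m(c)=0\}$. Moreover,
\[ D\ge\sum_cm(c)\ge(D+1-|\psi_v|)+|E\setminus\psi_v|, \]
so $|E|<2|\psi_v|$. The total that $v$ computes for level $i$ has the parity of $|E\cap R_v^i|$. The XOR that it computes is the XOR of $E\cap R_v^i$.

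Choose $i$ with $2|E|\le2^i<4|E|$. This level is reported, because $|E|\ge|\psi_v|\ge s_v$. For $c\in\psi_v$, we have $E\cap R_v^i=\{c\}$ with probability at least $2^{-i}(1-|E|2^{-i})\ge1/(8|E|)$. In that case, the largest odd level also meets $E$ in exactly $\{c\}$, and $v$ tries $c$.
\end{proof}

\begin{lemma}\label{L:progress}
There is a constant $\gamma>0$ such that, whatever happened in earlier phases, a set $U\subseteq N[a]$ of live nodes stays entirely live in a phase with probability at most $e^{-\gamma|U|}$.
\end{lemma}

\begin{proof}
Each $v\in U$ has fewer than $|\psi_v|$ live d2-neighbors. These include the rest of $U$, so $|\psi_v|\ge|U|$. Call $v$ \emph{crowded} if at least $|\psi_v|/2$ of them are active. This has probability at most $2^{|\psi_v|}100^{-|\psi_v|/2}\le5^{-|U|}$.

Fix the set of active nodes and expose their levels in order of increasing ID. If $v$ is active and not crowded, then at least half of $\psi_v$ is not tried by any earlier d2-neighbor. By Lemma~\ref{L:sample}, $v$ then gets colored with conditional probability at least $1/32$. Hence $U$ stays live with probability at most $|U|\,5^{-|U|}+(1-1/3200)^{|U|}$. This proves the lemma for sets larger than some constant. For smaller sets, it suffices that any one node gets colored with probability at least $\frac1{100}\cdot\frac45\cdot\frac1{32}$.
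\end{proof}

\noindent\textbf{Theorem \ref{thm:upper} (restated).} \emph{There is a randomized BCONGEST algorithm that d2-colors any graph with $\Delta^2+1$ colors in $O(\log n+\log\Delta\cdot\log\log n)$ rounds, with high probability.}

\begin{proof}
The vetoes keep the coloring proper. By Lemma~\ref{L:progress} with $|U|=1$, all nodes are colored after $c_2\log n$ phases, w.h.p. It remains to bound the length of the phases.

Relay $a$ addresses $v$ only if $R_v$ contains a color that is held in $N[a]$ or tried by a node of $N[a]$ with a smaller ID. There are at most $\Delta$ such colors. When we expose levels in order of increasing ID, they are determined before $R_v$. So a live node $v$ is addressed with conditional probability at most $w_v$.

Number the phases from 0. By Lemma~\ref{L:progress}, relay $a$ addresses all nodes of a set $U$ in phase $k$ with probability at most $\prod_{v\in U}w_ve^{-\gamma k}$. Let $W=\Theta(\log n)$ be the weight bound of Lemma~\ref{L:weight}. By Lemma~\ref{L:tail}, the relay addresses $2h$ or more nodes in phase $k$ with probability at most $(We^{-\gamma k}/h)^h$.

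Let $k_0=(2/\gamma)\ln W=O(\log\log n)$. The bound is polynomially small for some $h_k=O(\log n)$ when $k\le k_0$, and for some $h_k=O(1+\log n/k)$ when $k>k_0$. Phase $k$ thus fits in $O(1+h_k\log\Delta/\log n)$ rounds, w.h.p. The total is
\[ O\bigg(\log n+k_0\log\Delta+\sum_{k=1}^{c_2\log n}\frac{\log\Delta}{k}\bigg)=O(\log n+\log\Delta\cdot\log\log n).\qedhere \]
\end{proof}

\subsubsection{Proof of Lemma~\ref{L:weight}}\label{sec:sct}

If $\Delta<c_1\log n$, the lemma holds with $s_v=1$. Assume otherwise. Step 1 takes $O(\log n)$ rounds by Lemmas~\ref{L:acd} and~\ref{L:number}. In Step 2, each relay announces the colors tried twice in $N[a]$. A trial repeats an earlier one in $N[a]$ with conditional probability at most $1/\Delta$, so there are $O(\log n)$ such colors, w.h.p.

\subparagraph*{The synchronized trial}
Let $K$ have $A$ live nodes after Step 2, and let $F$ colors be held by no node of $K$. The expected number of colors that no node of $K$ tried is at least $D/3$. By the bounded differences inequality, $F\ge D/4$, w.h.p. The $|K|-A$ colored nodes hold $D+1-F$ distinct colors, so
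\begin{equation}\label{eq:excess}
A-F\le|K|-D-1 .
\end{equation}
The leader chooses a uniform permutation $\sigma$ of $[\max(A,F)]$. The $i$-th live node tries the $\sigma(i)$-th unused color if $\sigma(i)\le F$, and keeps it unless vetoed. Only a node outside $K$ can beat it.

To implement this, let node number $\lceil c/2\rceil$ own color $c$. Each colored node routes its color to the owner. The trials of Step 2 are independent of the numbering, so the hypothesis of Lemma~\ref{L:route} holds w.h.p.\ by the Chernoff bound. Prefix sums then rank the unused colors and the live nodes, and the leader publishes $\sigma$ within $K$. The $i$-th unused color is routed to node $\lceil i/2\rceil$. Each live node fetches its color from there with a request and a reply. In these last three routings, each node sends and receives at most two messages. All of this takes $O(\log\Delta)$ rounds.

\subparagraph*{Failures}
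Condition on Steps 1 and 2. Let $U$ be a set of at most $D/16$ live nodes in almost-cliques. For each $v\in U$, fix a reason for failure: either a specified node beats $v$, or $v$ gets no color to try. Expose the permutation values of $U$ and of the specified nodes in order of increasing ID. At most $D/8$ values are exposed, so each is uniform among at least $D/8$ possibilities. At most one of these makes the specified node beat $v$. By \eqref{eq:excess}, at most $\max(0,|K|-D-1)$ leave $v$ without a color. A union bound over the reasons has two consequences.

First, a relay vetoes all of $U$ with probability at most $(8\Delta/D)^{|U|}$. By Lemma~\ref{L:tail}, it issues $O(\log n)$ vetoes, w.h.p., which take $O(\log\Delta)$ rounds.

Second, all of $U$ stays live with probability at most $\prod_{v\in U}8x_v/D$, by Lemma~\ref{L:x}. This remains true if $U$ includes nodes outside the almost-cliques, since they have $x_v=D$.

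\subparagraph*{Weights}
If $x_v\ge\Delta$, then $\zeta_v=\Omega(x_v)$ is at least a large multiple of $\log n$. By Prop.~\ref{P:slack}, such a node has slack at least $c_0x_v$, w.h.p., for a constant $c_0>0$. It sets $s_v=\lceil c_0x_v\rceil$ and announces this value. The other nodes keep $s_v=1$. In both cases $w_vx_v=O(\Delta)$, so
\[ \sum_{v\in N[a]}w_v\cdot\frac{8x_v}{D}=O(1). \]
Lemma~\ref{L:tail} with $h=\Theta(\log n)$ now bounds the live weight in $N[a]$ by $O(\log n)$, w.h.p. \qed

\section{Larger Distances}\label{sec:far}

Two players can often avoid a coloring conflict by dividing a large palette between them. We prevent this by letting both players' inputs constrain the same nodes. We then use the following form of the set disjointness argument of Babai, Frankl and Simon \cite{BFS86}. Let $\mu_p$ be the distribution on subsets that includes each element independently with probability $p$.

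\begin{lemma}\label{L:disj}
Let $X$ and $Y$ be independent random subsets of a $u$-element set, where $p^2u\ge1000$. If both laws are pointwise at most $e^{pu/300}\mu_p$, then $\Pr[X\cap Y=\emptyset]<1/4$.
\end{lemma}

\begin{proof}
Suppose not. Let $t=\lceil8/p\rceil\le9/p\le pu/100$, and take independent copies $X_1,\dots,X_t$ of $X$. With probability at least $1/8$, the set $Y$ is disjoint from at least $t/8$ of them.

Fix $I\subseteq[t]$ with $|I|\ge t/8\ge1/p$. Under $\mu_p$, the union of the sets indexed by $I$ would contain each element independently with probability more than $1/2$. Under the actual law, it therefore has fewer than $u/4$ elements with probability at most $e^{tpu/300}e^{-u/16}\le e^{-u/40}$. The probability that $Y$ avoids a given set of at least $u/4$ elements is at most $e^{pu/300-pu/4}$. Summing over $I$ gives at most $2^{t+1}e^{-pu/40}<1/8$, a contradiction.
\end{proof}

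\begin{proof}[Proof of Theorem~\ref{thm:far}]
Let $N=\lfloor n/4\rfloor$ and $p=\Delta/(2N)$. The graph has a set $V$ of $N$ \emph{terminals} and $N$ disjoint edges $a_ib_i$. Draw $X,Y\subseteq[N]\times V$ independently from $\mu_p$. Join $a_i$ to $v$ for each $(i,v)\in X$. For distance 3, join $b_i$ to $w$ for each $(i,w)\in Y$. For distance 4, give each terminal $w$ an adjacent twin $w'$, and join $b_i$ to $w'$ instead. The remaining nodes are isolated, IDs are fixed, and ports are ordered by ID. All degrees are at most $\Delta$, w.h.p. Distinct terminals $v,w$ with $(i,v)\in X$ and $(i,w)\in Y$ must get different colors.

Consider a $T$-round algorithm. Its \emph{transcript} consists of the colors of the terminals and the following messages. For distance 3, we include all broadcasts. For distance 4, we include the messages on the $2N$ edges $a_ib_i$ and $ww'$. In both cases, the transcript has $\beta=O(N(T+1)\log n)$ bits.

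With at most $n/10\le N/2$ colors, the terminals contain at least $N/4$ disjoint pairs of equal color. Split $V$ into $V_A$ and $V_B$ uniformly, independently of everything else. Call an execution \emph{good} if its coloring is proper and $V_A\times V_B$ contains $\ell=\lceil N/10\rceil$ disjoint pairs of equal color. This has probability at least $2/3-o(1)$. Fix the coins of the algorithm, the split, the part of $X$ on $V_B$, and the part of $Y$ on $V_A$, so that the probability remains at least $1/2$.

What remains random is the part $X_A$ of $X$ on $V_A$ and the part $Y_B$ of $Y$ on $V_B$. For distance 3, the edges of each node depend on at most one of them. For distance 4, the recorded edges form a cut with $X_A$ on one side and $Y_B$ on the other. In both cases, the pairs $(X_A,Y_B)$ with a given transcript form a product set.

Some transcript has probability at least $2^{-\beta-2}$ and is good with conditional probability at least $1/4$. It fixes $\ell$ disjoint pairs $(v_k,w_k)\in V_A\times V_B$ of equal color. Conditioned on it, the sets
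\[ \{(i,k):(i,v_k)\in X\}\qquad\text{and}\qquad\{(i,k):(i,w_k)\in Y\} \]
are independent subsets of $[N]\times[\ell]$, with laws pointwise at most $2^{\beta+2}\mu_p$. They are disjoint in every good execution. Since $p^2N\ell\ge\Delta^2/40\ge1000$, Lemma~\ref{L:disj} gives $\beta=\Omega(pN\ell)=\Omega(N\Delta)$. Hence $T+1=\Omega(\Delta/\log n)$, which proves the theorem for large $C$.
\end{proof}

\appendix

\section{Probabilistic Lemmas}

The first lemma is the moment bound of \cite{SSS95}.

\begin{lemma}\label{L:tail}
Let $I_v$ be indicator variables, let $\omega_v\in[0,1]$ and $p_v\ge0$, and let $h\ge1$ be an integer. Suppose that $\Pr[I_v=1\text{ for all }v\in U]\le\prod_{v\in U}p_v$ for every set $U$ of $h$ indices. Then
\[ \Pr\Big[\sum_v\omega_vI_v\ge2h\Big]\le\Big(\frac1h\sum_v\omega_vp_v\Big)^h . \]
\end{lemma}

\begin{proof}
Sum $\prod\omega_vI_v$ over all ordered $h$-tuples of distinct indices. The expectation is at most $(\sum_v\omega_vp_v)^h$. If $\sum_v\omega_vI_v\ge2h$, then the sum is at least $h^h$. Apply Markov's inequality.
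\end{proof}

The second is Newman's argument \cite{Newman91}, which was applied to distributed coloring in \cite{HN21}.

\begin{lemma}\label{L:seed}
Suppose that the success of a procedure is determined by an input of $\poly(n)$ bits and by a random string of $\poly(n)$ bits at each node. For every constant $c$, there is a list of $\poly(n)$ strings with the following property. If each node draws its string independently from the list, then the success probability on every input changes by at most $n^{-c}$.
\end{lemma}

\begin{proof}
Fixing the input, a node, and the strings of all other nodes turns success into a test on one string. There are $2^{\poly(n)}$ such tests. By Hoeffding's inequality and a union bound, some list of $\poly(n)$ strings approximates the probability of each within $n^{-c-1}$. Switch the nodes to this list one at a time.
\end{proof}

All nodes can find the first such list by exhaustive search. A node publishes its string by sending its position in the list.

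\section{Implementation of the Almost-Cliques}\label{app:acd}

We prove Lemma~\ref{L:acd}. Let $\epsilon=10^{-4}$, $r=1/100$, and $\delta=\epsilon^2/300$. We measure dissimilarity by $\rho(u,v)=|B(u)\triangle B(v)|/D$, which satisfies the triangle inequality.

\subparagraph*{Estimating $\rho$}
Each node joins each of $\Theta(\log n)$ sets independently with probability $1/D$. Each relay forwards the $O(\log n)$ memberships in $N[a]$. The \emph{fingerprint} of $v$ has one bit per set, namely the parity of its intersection with $B(v)$. The bits of $u$ and $v$ differ independently with probability $\frac12(1-(1-2/D)^{D\rho(u,v)})$. As a function of $\rho\in[0,3]$, this has derivative $\Omega(1)$. So the Hamming distance of two fingerprints yields an estimate $\hat\rho$ with $|\hat\rho-\rho|\le\epsilon/2$ for all pairs, w.h.p. The \emph{friends} of $v$ are $\Phi(v)=\{u\in B(v):\hat\rho(u,v)\le\epsilon\}$.

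\subparagraph*{Leaders}
Next, sample a set $S$ at rate $p=c\log n/D$, for a large constant $c$. Each $N[a]$ contains $O(\log n)$ sampled nodes, w.h.p. So in $O(\log n)$ rounds, every sampled node $u$ can send $O(\log n)$ bits to all of $B(u)$. We use this a constant number of times, first to send IDs and fingerprints. The argument below involves polynomially many sets $A$ of size at most $D+1$ that are determined before $S$ is drawn. W.h.p., each has $\big||A\cap S|-p|A|\big|\le\epsilon pD/2$.

A sampled node $\ell$ is a \emph{candidate} if $|\Phi(\ell)\cap S|\ge(1-\epsilon)pD$. It then has $|\Phi(\ell)|\ge(1-2\epsilon)D$. If two candidates have $\rho\le1/2$, their friends lie in a set of size at most $1.5D+1$. They thus have a common friend, and so $\rho\le3\epsilon$. Hence $\rho\le1/2$ is an equivalence relation on candidates. The \emph{leader} of a class is its member $\ell$ of smallest ID, and its almost-clique is
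\[ K_\ell=\{v:\hat\rho(v,\ell)\le r\}. \]
These sets are disjoint. For a leader $\ell$ and any node $v$,
\begin{equation}\label{eq:friends}
\rho(v,\ell)\le r+4\epsilon\quad\Longrightarrow\quad|\Phi(\ell)\cap B(v)|\ge(1-r-6\epsilon)D\ge0.98D .
\end{equation}

\subparagraph*{Membership}
Candidates announce themselves. Each sampled node $u$ with a candidate friend votes for the one of smallest ID, sending its ID and fingerprint to $B(u)$. The candidate friends of $u$ are all in one class, so all sampled friends of a leader vote for that leader. A node $v$ joins $\ell'$ if more than half of $S\cap B(v)$ votes for $\ell'$ and $\hat\rho(v,\ell')\le r$.

By \eqref{eq:friends}, each $v\in K_\ell$ joins $\ell$. Conversely, suppose that $v$ joins $\ell'$, and let $\ell$ lead the class of $\ell'$. Then $\rho(v,\ell)\le r+4\epsilon$, so $\ell$ has the majority by \eqref{eq:friends}. Thus $\ell'=\ell$ and $v\in K_\ell$.

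\subparagraph*{Property 1}
Let $K=K_\ell$. Since $\Phi(\ell)\subseteq K$, the bound on $|B(v)\cap K|$ follows from \eqref{eq:friends}. Each $v\in K\setminus B(\ell)$ lies in $B(u)$ for at least $0.98D$ friends $u$ of $\ell$. Each friend has $|B(u)\setminus B(\ell)|\le1.5\epsilon D$. Hence $|K\setminus B(\ell)|\le2\epsilon D$, and $|K|\le1.01D$.

\subparagraph*{Property 2}
Let $\zeta=\zeta_v\le\delta D$ and $\Gamma=B(v)\setminus\{v\}$. For $u\in\Gamma$, let $D-1-m_u$ be the number of d2-neighbors of $u$ in $\Gamma$. By the definition of sparsity,
\[ \sum_{u\in\Gamma}m_u+(D-|\Gamma|)(D-1)=2D\zeta . \]
Also $|B(u)\cap B(v)|=D+1-m_u$, so $\rho(u,v)\le2m_u/D$. It follows that
\begin{equation}\label{eq:dense}
|\Gamma|\ge D-3\zeta\qquad\text{and}\qquad\sum_{u\in\Gamma}\rho(u,v)\le4\zeta .
\end{equation}

Let $A=\{u\in\Gamma:\rho(u,v)\le\epsilon/8\}$. By \eqref{eq:dense}, $|A|\ge D-3\zeta-32\zeta/\epsilon\ge(1-\epsilon/8)D$. For $u\in A$, the set $A\cap B(u)$ has at least $(1-\epsilon/4)D$ nodes, all of them friends of $u$. So every sampled node of $A$ is a candidate, and there is at least one. The leader $\ell$ of its class has $\rho(v,\ell)\le4\epsilon$. Thus $v$ is in $K=K_\ell$.

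Each $u\in\Gamma\setminus K$ has $\rho(u,v)\ge r/2$. By \eqref{eq:dense}, there are at most $8\zeta/r$ such nodes, so $|B(v)\cap K|\ge D+1-O(\zeta)$. Each $w\in K\setminus B(v)$ has $\rho(w,v)\le r+5\epsilon$, and hence lies in $B(u)$ for at least $D/2$ nodes $u\in\Gamma$. By \eqref{eq:dense}, $\sum_{u\in\Gamma}|B(u)\setminus B(v)|\le4\zeta D$. Therefore $|K\setminus B(v)|\le8\zeta$, and $|K|\le D+1+8\zeta$. \qed

\end{document}
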